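# The Topology-Free Universal Type Structure with Epistemic Conditioning Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a belief-complete and non-redundant type structure for conditional probability systems in which players may condition on events about their co-players' conditional beliefs. The parameter space is any measurable space, and the conditioning events are described by any family of hypotheses satisfying two closure conditions. In particular, all nonempty events about nature and the co-players can be conditioning events. The structure is terminal in the following sense: every structure for the same hypotheses maps into it, uniquely once default beliefs are fixed for the conditioning events that the map misses. For non-epistemic hypotheses defaults play no role, and the universality theorem of Guarino (TARK 2017) is recovered. The type spaces are standard Borel if the parameter space is standard Borel and there are countably many players and hypotheses.

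## 1 Introduction

A player in a dynamic game holds beliefs conditional on several hypotheses, some of which she initially regards as having probability zero. She also holds such beliefs about the conditional beliefs of her co-players, and so on. Type structures, which go back to Harsanyi [9], encode these hierarchies. Their use is justified by the existence of a *universal* structure, which leaves out no possible belief.

For ordinary probabilities, universal structures were obtained under topological assumptions in [16, 3], and without them by Heifetz and Samet [10]. For conditional probability systems, Battigalli and Siniscalchi [1] treated Polish parameter spaces and De Vito [4] treated Souslin ones. Guarino [7] removed the topology for countably many conditioning events, and later gave a coalgebraic treatment [8].

In all these constructions the conditioning events are *non-epistemic*: they are fixed subsets of the parameter space. Ann can suppose that Bob has played Left, but not that he expects her to play Up. Di Tillio, Halpern, and Samet [5] axiomatized type spaces that admit epistemic conditions. Two questions arise:

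1. Is there a universal type structure when the conditioning events are described in terms of the players' conditional beliefs?
2. Is there one in which *every* nonempty event about nature and the co-players is a conditioning event, as in Myerson's conditional probability systems on finite sets [18]?

The obstacle is a circularity. A hypothesis can be empty in one structure and nonempty in a larger one. A type moved to the larger structure needs new conditional beliefs, and these affect which further hypotheses are nonempty. Hence we cannot simply pool the descriptions of all types in all structures, as is done in [10, 7].

We answer both questions in the affirmative, with terminality understood as in Section 1.1. Theorem 6.2 gives a universal structure for every measurable parameter space, every set of players, and every family of hypotheses satisfying the closure conditions (H1) and (H2) below. The universality theorem of [7] is the case of countably many non-epistemic hypotheses. Corollary 6.3 is the case in which all nonempty events are conditioning events. We know of no earlier universality theorem for conditional probability systems with epistemic conditioning events.

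We also describe the structure at the two extremes.

- With a standard Borel parameter space and countably many players and hypotheses, its type spaces are standard Borel (Theorem 7.1).
- Suppose that all nonempty events are conditioning events, that there are at least two players, and that the parameter space has a nontrivial event. Then belief hierarchies have length exactly $\omega_1$ (Theorem 5.3), and no structure whose type spaces have measurable singletons is belief-complete (Proposition 8.1). Thus Borel $\sigma$-algebras of Hausdorff spaces cannot be used for question 2.

The main new step is to find structures in which no empty hypothesis can be made nonempty by an extension. This notion is modeled on the existentially closed structures of model theory [12]. To these structures we apply the method of descriptions of [10] (see also [17]), with infinitary expressions as in [14, 15, 6]. We do not extend the axiomatization given in [7].

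### 1.1 A Caveat on Terminology

As in [7], *universal* means terminal, belief-complete, and non-redundant. Terminality needs one adjustment. A small structure says nothing about beliefs given a hypothesis that is empty in it, so these beliefs have to be supplied. We call such a supply a *default*, and we require exactly one morphism for each default.

With non-epistemic conditioning events this is the usual definition. With all nonempty events as conditioning events, uniqueness without defaults is impossible under the nontriviality assumptions above (Proposition 8.2).

### 1.2 Synopsis

Sections 2 and 3 set up the framework. Sections 4, 5, and 6 prove terminality, non-redundancy, and belief-completeness. Section 7 treats countably many hypotheses, and Section 8 contains the impossibility results.

## 2 Preliminaries

We work in ZFC. The members of the $\sigma$-algebra $\Sigma_X$ of a measurable space $X$ are called *events*. Products carry the product $\sigma$-algebra. A subset of a disjoint union is an event if its trace on each summand is an event. We let $\Delta(X)$ be the space of $\sigma$-additive probability measures on $X$, with the $\sigma$-algebra generated by the evaluation maps.

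**Definition 2.1 (Conditional Probability System).** Let $\mathcal B\subseteq\Sigma_X\setminus\{\varnothing\}$ have any cardinality. A *conditional probability system* (CPS) is a family $(\mu(\cdot|B))_{B\in\mathcal B}$ in $\Delta(X)$ such that $\mu(B|B)=1$ and the chain rule holds:
$$\mu(E\cap B|C)=\mu(E|B)\,\mu(B|C)\qquad\text{for all }E\in\Sigma_X\text{ and all }B\subseteq C\text{ in }\mathcal B .$$
The set $\Delta^{\mathcal B}(X)$ of CPSs carries the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(E|B)$. A CPS is *full* if $\mathcal B=\Sigma_X\setminus\{\varnothing\}$.

We use two elementary lexicographic constructions, of a kind that goes back to Rényi [19].

**Lemma 2.2.**

(a) *For every well-order of $X$, the formula $\lambda(\cdot|B):=\delta_{\min B}$ defines a full CPS.*

(b) *Let $X_1,\dots,X_n\subseteq X$ be measurable spaces whose inclusions into $X$ are measurable. Let $\mu_r\in\Delta^{\mathcal B_r}(X_r)$, and let $\lambda$ be a full CPS on $X$. Let $\mathcal C$ be a family of nonempty events with $C\cap X_r\in\mathcal B_r\cup\{\varnothing\}$ for all $C\in\mathcal C$ and all $r$. Put*
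$$\mu(E|C):=\mu_r(E\cap X_r\,|\,C\cap X_r)$$
*for the least $r$ with $C\cap X_r\ne\varnothing$, and $\mu(E|C):=\lambda(E|C)$ if there is no such $r$. Then $\mu\in\Delta^{\mathcal C}(X)$.*

We call $\mu$ the *concatenation* of $\mu_1,\dots,\mu_n,\lambda$.

*Proof.* Only the chain rule needs checking. Let $B\subseteq C$. In (a), if $\min C\in B$, the two measures coincide and are concentrated on $B$. Otherwise both sides of the rule vanish. In (b), if $B$ and $C$ use the same CPS in the list, the rule is inherited from it. Otherwise $C$ uses some $\mu_r$ with $B\cap X_r=\varnothing$, and both sides vanish. ∎

## 3 Type Structures

Fix a nonempty measurable space $S$, the *parameter space*, and a nonempty set $I$ of players. Nature is denoted by $0\notin I$, and $I_0:=I\cup\{0\}$.

For a profile $(T_i)_{i\in I_0}$ we write $T:=\prod_{i}T_i$ and $T_{-j}:=\prod_{i\ne j}T_i$. An event that depends only on some coordinates is identified with its projection on those coordinates. A profile of maps $(f_i)$ induces maps on $T$ and on $T_{-j}$, both denoted by $f$.

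### 3.1 Standard Formulation

**Definition 3.1 (Type Structure).** A *type structure* $\mathscr T=\langle (T_i)_{i\in I_0},(\mathcal B_j,\beta_j)_{j\in I}\rangle$ consists of nonempty measurable spaces $T_i$ with $T_0=S$, families $\mathcal B_j$ of nonempty events of $T_{-j}$, and measurable maps
$$\beta_j:T_j\to\Delta^{\mathcal B_j}(T_{-j}).$$
It is *full* if each $\mathcal B_j$ contains all nonempty events of $T_{-j}$.

As in [7], each player is certain of her own type. Her belief on $T$ given $B$ is $\beta_j(t_j)(\cdot|B)\otimes\delta_{t_j}$, so it suffices to record $\beta_j$.

**Definition 3.2 (Type Morphism).** A *morphism* $f:\mathscr T\to\mathscr T'$ is a profile of measurable maps $f_i:T_i\to T_i'$, with $f_0=\mathrm{Id}_S$, that has the following property. Whenever $B\in\mathcal B'_j$ and $f^{-1}B\neq\varnothing$, we have $f^{-1}B\in\mathcal B_j$ and
$$\beta'_j(f_j(t_j))(E|B)=\beta_j(t_j)(f^{-1}E\,|\,f^{-1}B)\tag{1}$$
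for all $t_j\in T_j$ and all events $E\subseteq T'_{-j}$.

Compositions of morphisms are morphisms. An *isomorphism* is a morphism that has an inverse morphism.

**Definition 3.3 (Default).** A *default* for $\mathscr T'$ is a profile $\nu=(\nu_j)_{j\in I}$ with $\nu_j\in\Delta^{\mathcal B'_j}(T'_{-j})$. A morphism $f:\mathscr T\to\mathscr T'$ *follows* $\nu$ if
$$\beta'_j(f_j(t_j))(\cdot|B)=\nu_j(\cdot|B)$$
for all $j$, all $t_j$, and all $B\in\mathcal B_j'$ with $f^{-1}B=\varnothing$.

Defaults exist by Lemma 2.2(a).

### 3.2 Logical Formulation of the Conditioning Events

A language allows us to speak of the same epistemic hypothesis in different structures.

**Definition 3.4 (Expressions).** The set $\mathcal L$ of *expressions* is generated by the following rules. Each expression has a *subject*, which is a subset of $I_0$, and a *rank*, which is a countable ordinal.

- Each $A\in\Sigma_S$ is an expression with subject $\{0\}$ and rank $0$. We write $\top:=S$ and $\bot:=\varnothing$.
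- If $\varphi$ is an expression, so is $\neg\varphi$, with the same subject and rank.
- A nonempty finite or countable conjunction $\bigwedge_n\varphi_n$ of expressions is an expression. Its subject is the union of the subjects, and its rank is the supremum of the ranks.
- Let $j\in I$ and $q\in\mathbb Q\cap[0,1]$, and let $\chi,\psi$ be expressions whose subjects omit $j$. Then $p_j^q(\chi|\psi)$ is an expression, called *$j$-basic*. It has subject $\{j\}$ and rank $\max(\operatorname{rk}\chi,\operatorname{rk}\psi)+1$.

We let $\mathcal L_{-j}$ be the set of expressions whose subject omits $j$. An expression is *epistemic* if it has positive rank, and *finitary* if all its conjunctions are finite. The pair $(j,\psi)$ is a *condition of* $\varphi$ if some $p^q_j(\chi|\psi)$ is a subexpression of $\varphi$, possibly $\varphi$ itself. In that case $\operatorname{rk}\psi<\operatorname{rk}\varphi$.

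Each expression has a *truth set* $[\![\varphi]\!]=[\![\varphi]\!]_{\mathscr T}\in\Sigma_T$ in each type structure. We set $[\![A]\!]:=\{t:t_0\in A\}$, and we interpret negation and conjunction as complement and intersection. Finally,
$$[\![p_j^q(\chi|\psi)]\!]:=\begin{cases}\{t:\beta_j(t_j)([\![\chi]\!]\,|\,[\![\psi]\!])\ge q\}&\text{if }[\![\psi]\!]\in\mathcal B_j,\\ \varnothing&\text{otherwise.}\end{cases}$$

A *variant* of an expression is obtained by replacing some statements about beliefs given epistemic conditions by truth values. Formally:

- The only variant of $A\in\Sigma_S$ is $A$.
- The variants of $\neg\varphi$, $\bigwedge_n\varphi_n$, and $p^q_j(\chi|\psi)$ are the expressions $\neg\varphi'$, $\bigwedge_n\varphi'_n$, and $p^q_j(\chi'|\psi')$, where primes denote variants.
- In addition, $\top$ and $\bot$ are variants of $p^q_j(\chi|\psi)$ if $\psi$ is epistemic.

Passing to a variant does not increase the rank, and it preserves membership in $\mathcal L_{-j}$.

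**Definition 3.5 (Hypothesis System).** Let $\mathcal H=(\mathcal H_j)_{j\in I}$, where $\mathcal H_j\subseteq\mathcal L_{-j}$ is the set of *hypotheses* of player $j$. An expression is *admissible* if $\psi\in\mathcal H_j$ for each of its conditions $(j,\psi)$. We call $\mathcal H$ a *hypothesis system* if:

- **(H1)** every hypothesis is admissible;
- **(H2)** every variant of a member of $\mathcal H_j$ belongs to $\mathcal H_j$.

A type structure is an *$\mathcal H$-structure* if, for every $j$,
$$\mathcal B_j=\{[\![\psi]\!]:\psi\in\mathcal H_j\}\setminus\{\varnothing\}.$$

By (H2), variants of admissible expressions are admissible. Every family of hypotheses generates a smallest hypothesis system.

**Example 3.6.** The following are hypothesis systems.

1. Arbitrary families $\mathcal H_j\subseteq\Sigma_S$. A common countable family gives the setting of [7].
2. A system as in 1, with each $\mathcal H_j$ enlarged by any set of expressions in $\mathcal L_{-j}$ that are admissible for that system. Such expressions have no variants other than themselves.
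3. For an algebra $\mathcal A\subseteq\Sigma_S$, all finitary expressions in $\mathcal L_{-j}$ built from $\mathcal A$. This system is countable if $\mathcal A$ and $I$ are.
4. The *maximal system* $\mathcal H_j=\mathcal L_{-j}$.

From now on $\mathcal H$ is a fixed hypothesis system.

**Remark 3.7 (Trimming).** Suppose that $[\![\psi]\!]_{\mathscr T}\in\mathcal B_j\cup\{\varnothing\}$ for all $j$ and all $\psi\in\mathcal H_j$. We *trim* $\mathscr T$ by discarding from each $\mathcal B_j$ the events not of this form. By induction, the truth sets of admissible expressions do not change. By (H1), the result is an $\mathcal H$-structure.

Morphisms into $\mathscr T$ are morphisms into the trimmed structure, and morphisms out of the trimmed structure are morphisms out of $\mathscr T$. Every full structure can be trimmed. In particular, $\mathcal H$-structures exist: give each player a single type with a full CPS, and trim.

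### 3.3 Large Type Structures

The *description* $h_j(t_j)$ of a type $t_j$ is the set of admissible $j$-basic expressions that are true at $t_j$. We put $h_0:=\mathrm{Id}_S$.

**Definition 3.8.** An $\mathcal H$-structure $\overline{\mathscr T}$ is

- *terminal* if, for every $\mathcal H$-structure $\mathscr T$ and every default $\nu$ for $\overline{\mathscr T}$, exactly one morphism $\mathscr T\to\overline{\mathscr T}$ follows $\nu$;
- *non-redundant* if every $h_j$ is injective;
- *belief-complete* if every $\overline\beta_j$ is surjective (this applies to any type structure);
- *universal* if it has all three properties.

**Remark 3.9.** If all hypotheses are non-epistemic, no conditioning event has an empty preimage. The morphisms are then the usual ones and each follows every default, so terminality is the usual notion. Non-redundancy is also the usual notion. Indeed, the description determines the finite-order beliefs. Conversely, by induction and the monotone class theorem, the truth set of every admissible expression is measurable with respect to the $\sigma$-algebra generated by nature and the finite-order beliefs.

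## 4 Terminality

This section proves the following theorem.

**Theorem 4.1.** *For every hypothesis system $\mathcal H$ there is a terminal $\mathcal H$-structure $\mathscr T^*$. It is unique up to isomorphism.*

### 4.1 Exhaustive Structures: Theoretical Framework

For an $\mathcal H$-structure $\mathscr T$, we record the nonempty hypotheses in the set
$$N(\mathscr T):=\{(j,\psi):j\in I,\ \psi\in\mathcal H_j,\ [\![\psi]\!]_{\mathscr T}\ne\varnothing\}.$$
The rank of $(j,\psi)$ is the rank of $\psi$. The next lemma shows that, along a morphism, $N$ can only increase at the first rank at which it changes.

**Lemma 4.2.** *Let $f:\mathscr T\to\mathscr T'$ be a morphism of $\mathcal H$-structures.*

(a) *If $\varphi$ is admissible and has no condition in $N(\mathscr T')\setminus N(\mathscr T)$, then $f^{-1}[\![\varphi]\!]_{\mathscr T'}=[\![\varphi]\!]_{\mathscr T}$.*

(b) *Every element of least rank in the symmetric difference of $N(\mathscr T)$ and $N(\mathscr T')$ belongs to $N(\mathscr T')$.*

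*Proof.* (a) We use induction on $\varphi$. Here and below, the steps for events of $S$, negations, and conjunctions are immediate, and we give only the step $\varphi=p_j^q(\chi|\psi)$.

If $[\![\psi]\!]_{\mathscr T}\neq\varnothing$, the induction hypothesis shows that $[\![\psi]\!]_{\mathscr T'}$ is a conditioning event with nonempty preimage, and (1) gives the claim. If $[\![\psi]\!]_{\mathscr T}=\varnothing$, then $[\![\psi]\!]_{\mathscr T'}=\varnothing$ by assumption, and both truth sets of $\varphi$ are empty.

(b) Let $(j,\psi)$ be such an element. The conditions of $\psi$ have smaller rank, so (a) gives $f^{-1}[\![\psi]\!]_{\mathscr T'}=[\![\psi]\!]_{\mathscr T}$. Exactly one of the two truth sets is nonempty, and it must be $[\![\psi]\!]_{\mathscr T'}$. ∎

We now glue structures together, and at the same time add a new type for each CPS over one of them.

**Lemma 4.3 (Gluing).** *Let $(\mathscr T^k)_{k\in K}$ be a set of $\mathcal H$-structures, let $o\in K$, and let $\nu$ be a default for $\mathscr T^o$. Put*
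$$M_j:=\Delta^{\mathcal B^o_j}(T^o_{-j}),\qquad U_j:=M_j\sqcup\bigsqcup_{k\in K}T_j^k,\qquad U_0:=S.$$
*For $E\subseteq U_{-j}$ write $E^k:=E\cap T^k_{-j}$. There is an $\mathcal H$-structure $\mathscr U=\langle(U_i),(\mathcal B_j^U,\beta_j^U)\rangle$ with the following properties.*

(a) *Each inclusion $\iota^k:\mathscr T^k\to\mathscr U$ is a morphism.*

(b) *For each $k$, every admissible $\varphi$ has a variant $\varphi'$ with $[\![\varphi]\!]_{\mathscr U}\cap T^k=[\![\varphi']\!]_{\mathscr T^k}$.*

(c) *Let $C\in\mathcal B^U_j$ satisfy $C^o\ne\varnothing$, and let $E\subseteq U_{-j}$ be an event. Then*
$$\begin{aligned}\beta^U_j(\mu)(E|C)&=\mu(E^o|C^o)&&\text{for }\mu\in M_j,\\ \beta^U_j(t_j)(E|C)&=\nu_j(E^o|C^o)&&\text{for }t_j\in T^k_j,\text{ if }C^k=\varnothing .\end{aligned}$$

*Proof.* Let $\mathcal C_j$ consist of all nonempty events $C\subseteq U_{-j}$ with $C^k\in\mathcal B^k_j\cup\{\varnothing\}$ for every $k$. Fix a full CPS $\lambda_j$ on $U_{-j}$. Give $t_j\in T_j^k$ the concatenation of $\beta^k_j(t_j),\nu_j,\lambda_j$. Give $\mu\in M_j$ the concatenation of $\mu,\lambda_j$.

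These CPSs belong to $\Delta^{\mathcal C_j}(U_{-j})$ by Lemma 2.2(b). For fixed $E$ and $C$, all types in one summand use the same position of their list. Hence the probability of $E$ given $C$ is measurable on each summand. We obtain a type structure with conditioning families $\mathcal C_j$ that satisfies (a) and (c).

We prove (b) for this structure by induction on $\varphi$, simultaneously for all $k$. Let $\varphi=p^q_j(\chi|\psi)$ and $C:=[\![\psi]\!]$. By the induction hypothesis and (H2), $C^l\in\mathcal B^l_j\cup\{\varnothing\}$ for every $l\in K$. Thus $C\in\mathcal C_j\cup\{\varnothing\}$. Fix $k$, and let $\chi',\psi'$ be the variants provided for $k$.

- If $C^k\ne\varnothing$, then $\varphi':=p^q_j(\chi'|\psi')$ works, by the definition of the concatenation.
- If $C=\varnothing$, the same variant works, because both truth sets are empty.
- If $C\neq\varnothing=C^k$, then $\psi$ is epistemic, since a nonempty event depending only on nature meets $T^k_{-j}$. All types in $T^k_j$ have the same belief given $C$. Hence $\top$ or $\bot$ works.

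By (b), (H1), and (H2), the truth set of each hypothesis of $j$ lies in $\mathcal C_j\cup\{\varnothing\}$. We can therefore trim, and trimming preserves (a)–(c). ∎

**Definition 4.4 (Exhaustive Structure).** An $\mathcal H$-structure $\mathscr T$ is *exhaustive* if $N(\mathscr T')=N(\mathscr T)$ for every $\mathcal H$-structure $\mathscr T'$ that receives a morphism from $\mathscr T$.

**Proposition 4.5.**

(a) *Exhaustive structures exist.*

(b) *Let $f:\mathscr T\to\mathscr T'$ be a morphism of $\mathcal H$-structures, with $\mathscr T$ exhaustive. Then $\mathscr T'$ is exhaustive and $f$ preserves descriptions.*

*Proof.* (a) The possible values of $N$ form a set. Choose one $\mathcal H$-structure $\mathscr T^k$ for each value, and glue these structures into $\mathscr U$, using any $o$ and $\nu$.

Suppose that there is a morphism $\mathscr U\to\mathscr T'$ with $N(\mathscr T')\ne N(\mathscr U)$. Take an element of least rank in the symmetric difference. By Lemma 4.2(b), it belongs to $N(\mathscr T')$. But $N(\mathscr T')=N(\mathscr T^k)$ for some $k$, so the same lemma applied to $\iota^k$ shows that it belongs to $N(\mathscr U)$. This is a contradiction.

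(b) If there is a morphism $\mathscr T'\to\mathscr T''$, composition gives $N(\mathscr T'')=N(\mathscr T)=N(\mathscr T')$. Descriptions are preserved by Lemma 4.2(a). ∎

### 4.2 The Terminal Type Structure via Descriptions

Let $T_0^*:=S$, and let $T_j^*$ be the set of descriptions of types of $j$ in *exhaustive* structures. Give $T_j^*$ the $\sigma$-algebra generated by the sets $\{t_j:\pi\in t_j\}$, for admissible $j$-basic $\pi$.

**Proposition 4.6.** *The spaces $T_i^*$ carry an exhaustive $\mathcal H$-structure $\mathscr T^*$ with the following properties.*

(a) *Every type in $\mathscr T^*$ is its own description.*

(b) *Every event of $T^*_{-j}$ is the truth set of an admissible expression in $\mathcal L_{-j}$.*

(c) *For every exhaustive $\mathscr T$, the description map $h$ is the only morphism $\mathscr T\to\mathscr T^*$.*

*Proof.* For admissible $\varphi$ define an event $\widehat\varphi\subseteq T^*$ as follows. Put $\widehat A:=\{t:t_0\in A\}$, put $\widehat\pi:=\{t:\pi\in t_j\}$ for $j$-basic $\pi$, and extend by complements and intersections. The sets $\widehat\chi$ with admissible $\chi\in\mathcal L_{-j}$ form a $\sigma$-algebra containing the generators of $\Sigma_{T^*_{-j}}$. Hence they are exactly the events of $T^*_{-j}$.

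For every exhaustive $\mathscr T$, the map $h:T\to T^*$ is measurable and $h^{-1}\widehat\varphi=[\![\varphi]\!]_{\mathscr T}$. Consequently, if $\psi\in\mathcal H_j$ and $h^{-1}\widehat\psi\ne\varnothing$, then
$$\beta_j(t_j)(h^{-1}\widehat\chi\,|\,h^{-1}\widehat\psi)=\sup\{q:p_j^q(\chi|\psi)\in h_j(t_j)\}.\tag{2}$$

For each $j$ and each element of $T^*_j$, choose an exhaustive structure in which it occurs. Glue these structures into $\mathscr U$. By Proposition 4.5(b), $\mathscr U$ is exhaustive and each $h_j:U_j\to T^*_j$ is onto. Define
$$\mathcal B^*_j:=\{\widehat\psi:\psi\in\mathcal H_j\}\setminus\{\varnothing\},\qquad \beta^*_j(h_j(u_j))(E|B):=\beta^U_j(u_j)(h^{-1}E\,|\,h^{-1}B).$$
Here $h^{-1}B\in\mathcal B_j^U$ because $h$ is onto. By (2), the right-hand side depends on $u_j$ only through $h_j(u_j)$. The CPS axioms are inherited from $\beta_j^U(u_j)$.

For $\widehat\psi\neq\varnothing$, the definition gives
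$$\beta^*_j(t_j)(\widehat\chi|\widehat\psi)\ge q\iff p_j^q(\chi|\psi)\in t_j.\tag{3}$$
Thus $\beta^*_j$ is measurable. If $\widehat\psi=\varnothing$, no element of $T^*_j$ contains $p^q_j(\chi|\psi)$. Induction now gives $[\![\varphi]\!]_{\mathscr T^*}=\widehat\varphi$. Hence $\mathscr T^*$ is an $\mathcal H$-structure satisfying (a) and (b).

By (2) and (3), the description map of every exhaustive structure is a morphism into $\mathscr T^*$. In particular, $\mathscr T^*$ is exhaustive. A morphism from an exhaustive structure into $\mathscr T^*$ preserves descriptions, so by (a) it equals $h$. ∎

We write $[\![\varphi]\!]^*$ for truth sets in $\mathscr T^*$.

*Proof of Theorem 4.1.* Fix an $\mathcal H$-structure $\mathscr T$ and a default $\nu$ for $\mathscr T^*$.

*Existence of the morphism.* Glue $\mathscr T^o:=\mathscr T^*$ and $\mathscr T$ into $\mathscr U$, using $\nu$. Let $\iota^o$ and $\iota$ be the inclusions. The structure $\mathscr U$ is exhaustive, so its description map $h$ is a morphism into $\mathscr T^*$. By Proposition 4.6(c), $h\circ\iota^o=\mathrm{Id}$.

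Put $f:=h\circ\iota$. Suppose that $B\in\mathcal B^*_j$ and $f^{-1}B=\varnothing$. The event $h^{-1}B$ has trace $B$ on $T^*_{-j}$ and empty trace on $T_{-j}$. By (1) and Lemma 4.3(c),
$$\beta_j^*(f_j(t_j))(E|B)=\beta^U_j(t_j)(h^{-1}E\,|\,h^{-1}B)=\nu_j(E|B).$$
Thus $f$ follows $\nu$. For later use, Lemma 4.3(b) also shows that every admissible $\varphi$ has a variant $\varphi'$ with
$$f^{-1}[\![\varphi]\!]^*=[\![\varphi']\!]_{\mathscr T}.\tag{4}$$

*Uniqueness of the morphism.* In this step $\mathscr T$ may be any type structure. Let $f$ and $g$ follow $\nu$. We show by induction that $f^{-1}[\![\varphi]\!]^*=g^{-1}[\![\varphi]\!]^*$ for admissible $\varphi$.

Let $\varphi=p_j^q(\chi|\psi)$, $E:=[\![\chi]\!]^*$, and $B:=[\![\psi]\!]^*$. If $B=\varnothing$, both preimages are empty. Otherwise $f_j(t_j)$ and $g_j(t_j)$ give $E$ the same probability conditional on $B$. This follows from (1) and the induction hypothesis if the common preimage of $B$ is nonempty. If that preimage is empty, both probabilities equal $\nu_j(E|B)$.

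Hence $f_j(t_j)$ and $g_j(t_j)$ have the same description, and $f=g$ by Proposition 4.6(a).

*Uniqueness of the structure.* Let $\overline{\mathscr T}$ be terminal, and let $f:\mathscr T^*\to\overline{\mathscr T}$ follow a default $\overline\nu$. Then $\overline{\mathscr T}$ is exhaustive, and its description map satisfies $h\circ f=\mathrm{Id}$. Since $h$ is onto, $f\circ h$ follows $\overline\nu$. The identity of $\overline{\mathscr T}$ follows $\overline\nu$ vacuously. Therefore $f\circ h=\mathrm{Id}$. ∎

## 5 Non-redundancy

Proposition 4.6(a) immediately gives the second component of universality.

**Theorem 5.1 (Non-redundancy of $\mathscr T^*$).** *The structure $\mathscr T^*$ is non-redundant.*

A morphism may supply a type with new conditional beliefs. The next proposition shows that it loses none of the information in the type's description.

**Proposition 5.2.** *Let $f:\mathscr T\to\mathscr T'$ be a morphism of $\mathcal H$-structures. Every admissible $\varphi$ has a variant $\varphi^\circ$ with $[\![\varphi]\!]_{\mathscr T}=f^{-1}[\![\varphi^\circ]\!]_{\mathscr T'}$. Consequently, every member of $\mathcal B_j$ is the preimage of a member of $\mathcal B_j'$, and types with different descriptions have different images.*

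*Proof.* Define $\varphi^\circ$ recursively, replacing a subexpression $p_j^q(\chi|\psi)$ by $\bot$ whenever $\psi$ is epistemic and $[\![\psi]\!]_{\mathscr T}=\varnothing$. This changes no truth set in $\mathscr T$. Each condition of $\varphi^\circ$ is either nonempty in $\mathscr T$ or non-epistemic. A non-epistemic condition is empty in both structures or in neither. Hence Lemma 4.2(a) applies to $\varphi^\circ$. For the consequences, take $\varphi$ to be a hypothesis and use (H2), or take $\varphi$ to be $j$-basic. ∎

Descriptions consist of expressions of countable rank, so belief hierarchies have length at most $\omega_1$. This bound is attained. We call the setting *nontrivial* if $|I|\ge2$ and $S$ has an event other than $\varnothing$ and $S$. In that case we fix such an event $A$, together with points $s_1\in A$ and $s_0\notin A$.

**Theorem 5.3 (Length of the Hierarchies).** *Suppose that the setting is nontrivial and $\mathcal H$ is maximal. For every countable ordinal $\alpha$ and every $j$, there are two distinct types in $T^*_j$ that satisfy the same $j$-basic expressions of rank at most $\alpha$.*

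For transfinite hierarchies in the setting of knowledge, compare [11].

*Proof.* Give every player the type space $\{\xi:\xi\le\alpha+1\}$, with all subsets measurable. Let $x(s,\eta)\in T_{-j}$ be the point at which nature is $s$ and all co-players of $j$ have type $\eta$. Fix a well-order $\prec_j$ of $T_{-j}$ in which the points outside $A$ come first.

Type $\xi$ of player $j$ first lists the points $x(s_1,\eta)$, $\eta<\xi$, in increasing order of $\eta$. She then lists the remaining points according to $\prec_j$. Give her the full CPS of this well-order, and trim to obtain $\mathscr T$.

*Step 1. An expression of rank $\rho$ depends only on nature and on the ordinals $\min(t_j,\rho)$, $j\in I$.*

Consider $p_j^q(\chi|\psi)$ of rank $\rho$, with $B:=[\![\psi]\!]\ne\varnothing$. Suppose that $B$ contains a point $x(s_1,\eta)$. By the induction hypothesis, the least such $\eta$ is at most $\operatorname{rk}\psi<\rho$. The corresponding point is then the first point of $B$ for every type $\xi\geq\rho$. If $B$ contains no such point, its first point is its $\prec_j$-minimum for every type. In both cases all types $\xi\ge\rho$ have the same belief given $B$.

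*Step 2. The types $\alpha$ and $\alpha+1$ have different descriptions.*

For each $j$ choose a co-player $j'$. For ordinals up to $\alpha+1$ define
$$\theta^0_j:=\top,\qquad\theta^{\xi+1}_j:=p^1_j(A\,|\,\theta^\xi_{j'}),\qquad\theta^\zeta_j:=\bigwedge_{\xi<\zeta}\theta_j^\xi\quad(\zeta\text{ a limit}).$$
By induction, $[\![\theta^\xi_j]\!]=\{t_j\ge\xi\}$. Indeed, for a type $t_j>\xi$, the first point of $\{t_{j'}\ge\xi\}$ is $x(s_1,\xi)$, which lies in $A$. For a type $t_j\le\xi$, it is the $\prec_j$-minimum of that event, which lies outside $A$. Thus $\theta_j^{\alpha+1}$ separates the two types.

Now let $f:\mathscr T\to\mathscr T^*$ follow some default. By Step 2 and Proposition 5.2, $f_j(\alpha)\ne f_j(\alpha+1)$. By (4) and Step 1, these types agree up to rank $\alpha$, because variants do not increase rank. ∎

## 6 Belief-Completeness

**Theorem 6.1 (Belief-Completeness of $\mathscr T^*$).** *For every $j$, the map $\beta_j^*:T^*_j\to\Delta^{\mathcal B_j^*}(T^*_{-j})$ is a measurable isomorphism.*

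*Proof.* The CPS $\beta^*_j(t_j)$ determines the description of $t_j$, so $\beta_j^*$ is injective.

Apply Lemma 4.3 to the single structure $\mathscr T^o:=\mathscr T^*$. The resulting structure $\mathscr U$ is exhaustive, and its description map satisfies $h\circ\iota^o=\mathrm{Id}$. Let $\mu\in M_j=\Delta^{\mathcal B_j^*}(T^*_{-j})$ and $B\in\mathcal B_j^*$. By (1) and Lemma 4.3(c),
$$\beta^*_j(h_j(\mu))(E|B)=\beta^U_j(\mu)(h^{-1}E\,|\,h^{-1}B)=\mu(E|B).$$
Hence $\beta_j^*$ is onto, and its inverse is the measurable map $h_j|_{M_j}$. ∎

Theorems 4.1, 5.1, and 6.1 together give our main result.

**Theorem 6.2 (Universality of $\mathscr T^*$).** *For every nonempty measurable space $S$, every nonempty set of players $I$, and every hypothesis system $\mathcal H$, there is an $\mathcal H$-structure that is universal in the sense of Definition 3.8. It is unique up to isomorphism, and its belief maps are measurable isomorphisms.*

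For the maximal system, the structure can be characterized without reference to a language.

**Corollary 6.3 (Conditioning on All Nonempty Events).** *For every nonempty $S$ and $I$ there is a full type structure $\mathscr T^*$ with the following properties.*

(a) *Each $\beta_j^*$ is a measurable isomorphism from $T_j^*$ onto the space of all full CPSs on $T^*_{-j}$.*

(b) *For every full type structure $\mathscr T$ and every default $\nu$ for $\mathscr T^*$, exactly one morphism $\mathscr T\to\mathscr T^*$ follows $\nu$.*

*Property (b) determines $\mathscr T^*$ up to isomorphism among full type structures.*

*Proof.* Let $\mathcal H$ be maximal. Then $\mathscr T^*$ is full by Proposition 4.6(b), and (a) is Theorem 6.1. For existence in (b), trim $\mathscr T$ and use Theorem 4.1 and Remark 3.7. Uniqueness of the morphism was proved for arbitrary type structures. Finally, the last step of the proof of Theorem 4.1 applies to a full $\overline{\mathscr T}$ satisfying (b), with $h$ the description map of its trimmed version. ∎

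## 7 Countably Many Hypotheses

For countable systems, epistemic conditioning is compatible with the measure-theoretic regularity of the construction in [1].

**Theorem 7.1.** *If $S$ is standard Borel, $I$ is countable, and each $\mathcal H_j$ is countable, then each $T^*_j$ is standard Borel.*

We use the following classical facts [13]. Standard Borel spaces are closed under countable products, Borel subsets, and $\Delta$. A measurable bijection between them is an isomorphism. By Kolmogorov's extension theorem, consistent sequences of probability measures on an inverse sequence of standard Borel spaces correspond bijectively to probability measures on the inverse limit.

*Proof.* Put $K_j:=\{\psi\in\mathcal H_j:[\![\psi]\!]^*\ne\varnothing\}$.

*Step 1: an ambient standard Borel space.* An *array* consists of measurable spaces $X_i$, with $X_0=S$, and measurable maps $\gamma_{j,\psi}:X_j\to\Delta(X_{-j})$ for $\psi\in K_j$. An *array map* is a profile $e$ of measurable maps, with $e_0=\mathrm{Id}_S$, such that
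$$\gamma'_{j,\psi}(e_j(x_j))=\gamma_{j,\psi}(x_j)\circ e^{-1}.$$

The usual hierarchy construction [16, 3] gives a standard Borel array $W$ that receives exactly one array map from every array. To recall it, let $F$ send a profile $(X_j)_{j\in I}$ to $(\Delta(X_{-j})^{K_j})_{j\in I}$, acting on maps by image measures. Let $W$ be the inverse limit of $1\leftarrow F1\leftarrow F^21\leftarrow\cdots$, where $1$ is a profile of singletons. Kolmogorov's theorem identifies $W$ with $FW$, which makes $W$ an array. A map $e:X\to W$ is an array map exactly when its coordinates satisfy $e^{n+1}=F(e^n)\circ\gamma$. This recursion has a unique solution, which by induction is compatible with the bonding maps.

In an array, define truth sets $\langle\varphi\rangle$ of admissible expressions as before, except that $p^q_j(\chi|\psi)$ holds at $x_j$ exactly when $\psi\in K_j$ and $\gamma_{j,\psi}(x_j)(\langle\chi\rangle)\ge q$. By induction, array maps preserve these truth sets under preimages.

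The structure $\mathscr T^*$ is an array via $\gamma_{j,\psi}(t_j):=\beta_j^*(t_j)(\cdot\,|\,[\![\psi]\!]^*)$, and in it $\langle\varphi\rangle=[\![\varphi]\!]^*$. Let $e:T^*\to W$ be its array map.

*Step 2: a Borel subarray.* Let $Z_j^0$ be the set of $w\in W_j$ whose measures $m_\psi:=\gamma_{j,\psi}(w)$ satisfy the following conditions for all $\psi,\psi'\in K_j$:

1. $m_\psi(\langle\psi\rangle)=1$;
2. if $[\![\psi]\!]^*\subseteq[\![\psi']\!]^*$, then $m_{\psi'}(E\cap\langle\psi\rangle)=m_\psi(E)\,m_{\psi'}(\langle\psi\rangle)$ for all events $E$;
3. $m_\psi(\langle\tau\rangle)=0$ for all $\tau\in\mathcal H_j\setminus K_j$.

It suffices to check condition 2 on a countable generating algebra, so $Z^0_j$ is Borel. Keeping $S$ as nature's coordinate, put
$$Z_j^{n+1}:=\{w\in Z^n_j:\gamma_{j,\psi}(w)(Z^n_{-j})=1\text{ for all }\psi\in K_j\},\qquad Z_j:=\bigcap_nZ^n_j.$$
By induction these sets are Borel and contain $e_j(T_j^*)$. All measures attached to points of $Z_j$ are concentrated on $Z_{-j}$. Thus $Z$ is a standard Borel array satisfying conditions 1–3. Both $e:T^*\to Z$ and the inclusion $Z\to W$ are array maps. From now on $\langle\varphi\rangle$ is computed in $Z$.

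*Step 3: $Z$ carries an $\mathcal H$-structure.* Let $\mathcal C_j:=\{\langle\psi\rangle:\psi\in\mathcal H_j\}\setminus\{\varnothing\}$, and fix a full CPS $\lambda_j$ on $Z_{-j}$. Given $\langle\psi\rangle\in\mathcal C_j$, let $z\in Z_j$ hold the belief $\gamma_{j,\psi}(z)$ if $\psi\in K_j$, and the belief $\lambda_j(\cdot|\langle\psi\rangle)$ otherwise.

Taking preimages under $e$ shows that $\langle\psi\rangle\subseteq\langle\psi'\rangle$ implies $[\![\psi]\!]^*\subseteq[\![\psi']\!]^*$. Hence two hypotheses defining the same event are both in $K_j$ or both outside it. In the first case their measures agree, by conditions 1 and 2. So the beliefs are well defined.

For the chain rule, let $\langle\psi\rangle\subseteq\langle\psi'\rangle$. If both hypotheses are in $K_j$, use condition 2. If only $\psi'$ is, both sides vanish by condition 3. If neither is, use the chain rule for $\lambda_j$. We have obtained a type structure on $Z$, and $e$ is a morphism into it.

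In this type structure, every admissible $\varphi$ has a variant $\varphi'$ with $[\![\varphi]\!]=\langle\varphi'\rangle$. Indeed, let $\varphi=p_j^q(\chi|\psi)$, with $\chi'$ and $\psi'$ given by induction. Then $\psi'\in\mathcal H_j$ by (H2). If $\psi'\in K_j$ or $\langle\psi'\rangle=\varnothing$, take $p^q_j(\chi'|\psi')$. Otherwise $\langle\psi'\rangle\ne\varnothing=[\![\psi']\!]^*$, so $\psi'$, and hence $\psi$, is epistemic. All types then use $\lambda_j$, and $\top$ or $\bot$ works.

By (H1) and (H2) we can therefore trim. This gives an $\mathcal H$-structure $\mathscr Z$ and a morphism $e:\mathscr T^*\to\mathscr Z$.

*Step 4: $e$ is an isomorphism.* Since $\mathscr T^*$ is exhaustive, so is $\mathscr Z$, and $N(\mathscr Z)=N(\mathscr T^*)$. Thus a hypothesis of $j$ is nonempty in $\mathscr Z$ exactly when it lies in $K_j$. Induction now gives $[\![\varphi]\!]_{\mathscr Z}=\langle\varphi\rangle$.

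It follows that the description morphism $h:\mathscr Z\to\mathscr T^*$ is an array map. By uniqueness of array maps into $W$, we have $e\circ h=\mathrm{Id}_Z$. By Proposition 4.6(c), we have $h\circ e=\mathrm{Id}$. ∎

Proposition 4.5 does not say which hypotheses are nonempty in $\mathscr T^*$. For finite data and finitary hypotheses, this can be computed.

**Proposition 7.2.** *Let $S$ and $I$ be finite, and let each $\mathcal H_j$ contain all finitary expressions in $\mathcal L_{-j}$. There is an algorithm, independent of $\mathcal H$, that decides whether a finitary expression has a nonempty truth set in $\mathscr T^*$.*

*Proof.* We use recursion on rank, the case of rank $0$ being trivial. Put the expression in disjunctive normal form. Since $T^*$ is a product, it suffices to treat a finite conjunction of expressions $p^q_j(\chi|\psi)$ and their negations, for a single player $j$.

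The finitely many $\chi$ and $\psi$ involved have smaller rank. By recursion we can list the nonempty cells of the partition of $T^*_{-j}$ that they generate. Each type induces a full CPS on this finite set of cells. Conversely, each such CPS is induced by a type: place it on one chosen point from each cell, extend it by Lemma 2.2(b), and apply Theorem 6.1.

Basic expressions with an empty condition are false. The remaining requirements, together with the CPS axioms, form a finite system of polynomial equations and inequalities with rational coefficients. Solvability of such a system over the reals is decidable [20]. ∎

## 8 Impossibility Results

We first show that Corollary 6.3 cannot be obtained with Borel $\sigma$-algebras of Hausdorff spaces. The proof adapts the Cantor argument used for possibility structures by Brandenburger [2].

**Proposition 8.1.** *In a nontrivial setting, a full type structure in which every singleton of every $T_j$, $j\in I$, is an event is not belief-complete.*

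*Proof.* Fix players $j\ne k$ and types for all other players, so that pairs $(s,y)\in S\times T_k$ can be viewed as points of $T_{-j}$. Given $Y\subseteq T_k$, well-order $T_{-j}$ so that the points $(s_1,y)$ with $y\in Y$ and $(s_0,y)$ with $y\notin Y$ come first.

The associated CPS gives $A$ probability one conditional on $\{t_k=y\}$ exactly when $y\in Y$. Belief-completeness would therefore imply $|T_j|\ge2^{|T_k|}$. By symmetry it would imply $|T_k|\geq2^{|T_j|}$, contradicting Cantor's theorem. ∎

Next, defaults cannot be omitted from the definition of terminality.

**Proposition 8.2.** *In a nontrivial setting, no full type structure receives exactly one morphism from every full type structure.*

*Proof.* Let $\mathcal H$ be maximal. Let $\mathscr O$ be a full structure in which each player has one type, whose CPS comes from a well-order beginning with $s_1$. It is an $\mathcal H$-structure. Fix $k\neq j$, and put $\psi:=\neg p_k^1(A|\top)$ and $B:=[\![\psi]\!]^*$.

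By Theorem 6.1, $B\neq\varnothing$. By Lemma 4.2(a), $B$ has empty preimage under every morphism $\mathscr O\to\mathscr T^*$. Since $B$ meets both $A$ and its complement, there are defaults with $\nu_j(A|B)=1$ and with $\nu_j(A|B)=0$. They give two distinct morphisms $\mathscr O\to\mathscr T^*$.

Now suppose that a full structure receives a morphism $g$ from $\mathscr T^*$. Trimming the target and applying Proposition 5.2 shows that $g$ is injective. Composing with $g$ gives two distinct morphisms from $\mathscr O$. ∎

It does not help to require instead that every conditioning event have a nonempty preimage. By Lemma 4.2(a), the hypothesis $\psi$ above is nonempty in every full structure that receives a morphism from $\mathscr T^*$, while its preimage in $\mathscr O$ is always empty.

Finally, condition (H2) cannot be dropped from Theorem 6.2.

**Proposition 8.3.** *There is a finite family $\mathcal H$ satisfying (H1), with two players and four states of nature, for which no $\mathcal H$-structure is belief-complete.*

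*Proof.* Let $I=\{a,b\}$ and $S=\{0,1,2,3\}$. Put $B_1:=\{1,2\}$, $B_2:=\{2,3\}$, $B_3:=\{3,1\}$, and $C:=\{1,2,3\}$. Define
$$\kappa:=\bigwedge_{r=1}^3p^1_a(\{r\}|B_r),\qquad\tau:=C\wedge p^1_b(\top|\kappa),$$
$$\mathcal H_a:=\{\top,B_1,B_2,B_3,\tau\},\qquad\mathcal H_b:=\{\top,\kappa\}.$$
Condition (H1) holds. Consider any $\mathcal H$-structure.

Suppose that some type of $a$ satisfies $\kappa$. Then $[\![\kappa]\!]\in\mathcal B_b$, so $[\![\tau]\!]=C\in\mathcal B_a$. For this type, each element of $C$ has probability zero given some $B_r$ that contains it. By the chain rule, each element of $C$ has probability zero given $C$, which is impossible.

Hence no type satisfies $\kappa$. It follows that $[\![\tau]\!]=\varnothing$ and $\mathcal B_a=\{S,B_1,B_2,B_3\}$. Fix a type $t_b$. The beliefs $\delta_{(0,t_b)}$ given $S$ and $\delta_{(r,t_b)}$ given $B_r$ form a CPS. A type holding this CPS would satisfy $\kappa$, so $\beta_a$ is not surjective. ∎
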